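# Testing uniformity from a hidden Markov chain: the sharp constant for small separations in the sublinear regime

Claude

*Autonomous unpublished manuscript*

***Abstract*— How long must we watch a stationary Markov chain, seen only through a partition of its state space into $m$ bins, to decide whether the bin probabilities are uniform or $\epsilon$-far from uniform in $L_1$? We assume that the chain is unknown except for a lower bound $1-\lambda$ on its absolute spectral gap. Let $m\to\infty$ and $\epsilon\to0$, and let the allowed error probability $\alpha\le1/4$ satisfy $\log(1/\alpha)=o(m)$. We show that the minimax sample size is**
$$(1+o(1))\,\frac{1+\lambda}{1-\lambda}\cdot\frac{2\sqrt{2m}\;\bar\Phi^{-1}(\alpha)}{\epsilon^2},$$
**where $\bar\Phi$ is the standard normal tail. This holds uniformly in $\lambda$, and the hidden state space is unrestricted. The case $\lambda=0$ is that of independent samples. The test counts coincidences between separated stretches of the data, after clipping large counts.**

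***Index Terms*— Uniformity testing, minimax, Markov chains, moderate deviations.**

## Introduction

Let $\xi_1,\xi_2,\dots$ be a stationary Markov chain on an arbitrary state space, with stationary law $\pi$ and transition operator $P$. We observe only the bin labels $X_t=\phi(\xi_t)\in\{1,\dots,m\}$, for $t\le N$. Writing $p$ for their common distribution, we wish to test
$$H_0: p_i\equiv 1/m\qquad\text{against}\qquad H_A:\sum_{i=1}^m|p_i-1/m|>\epsilon .$$
The chain and the map $\phi$ are unknown under both hypotheses. We are given only a number $\lambda\in[0,1)$ such that
$$\mathrm{Var}_\pi(Pf)\le\lambda^2\,\mathrm{Var}_\pi(f)\qquad\text{for all } f\in L^2(\pi).\tag{1}$$
Reversibility is not required, and random emissions can be absorbed into the state. The size and the miss probability of a test are taken in the worst case over all such chains.

For independent samples ($\lambda=0$) the problem is well understood. Paninski (2008) showed that in the sparse case $N\ll m$, a test based on coincidences is consistent when $N\epsilon^2\gg\sqrt m$, and that this order cannot be improved. Diakonikolas et al. (2018) found the optimal order at every confidence level. Precise constants were obtained by Huang and Meyn (2013) for fixed $\epsilon$ and sparse samples, by Gupta and Price (2022) for vanishing $\epsilon$ and vanishing error, and by Kipnis (2023, 2026) for constant error.

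Less is known for Markov data. Corrections to the chi-square test are classical for fixed $m$ (Tavaré and Altham, 1983), and Duchemin et al. (2022) give separation rates for testing a stationary density. Daskalakis et al. (2018) and Wolfer and Kontorovich (2020) test the transition matrix, which is a different question. We know of no sharp constant for dependent data with many bins. One obstacle is that a chain which merely repeats its last value from time to time produces of order $N$ coincidences, while the signal in the sparse case is only of order $N^2\epsilon^2/m$.

Here we remove the independence assumption and find exactly what this costs. Put
$$\kappa=\frac{1+\lambda}{1-\lambda},\qquad n=\frac N\kappa,\qquad z=\frac{n\epsilon^2}{\sqrt{2m}} .$$
All of $N,m,\epsilon,\lambda$ may vary, and $\lambda\to1$ is allowed, subject to
$$\epsilon\to0,\qquad n\epsilon^2/m\to0,\qquad \liminf z>0.\tag{2}$$
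The second condition defines the sublinear regime; it follows from the first when $N\le m$. Under (2) we prove that the smallest achievable value of the larger error probability is
$$\bar\Phi\big((1/2+o(1))\,z\big).$$
More generally, we find the tradeoff between the two errors. At $\lambda=0$ the constant agrees with those of Gupta and Price and of Kipnis; our contribution is the case $\lambda>0$.

We do not determine the constant outside (2), although $z\to\infty$ remains sufficient for consistency whenever $m\to\infty$. For the smaller class of fully observed chains, we prove that the same constant is optimal if $n\gg m$, and optimal within a factor $1+\lambda$ otherwise.

## Upper bound

We count only coincidences between samples that are far apart in time. Pair counting goes back to Goldreich and Ron (2000), and Ben-Hamou et al. (2018) count intersections of separate random walks to estimate the size of a graph. We also limit the influence of large counts, following the idea of Gupta and Price (2022).

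Fix an integer $K\ge2$ and let $b=\binom K2$. Choose $K$ blocks of $\ell=\lfloor N/(K+1)\rfloor$ consecutive samples, leaving $\lfloor\ell/K\rfloor$ unused samples between neighboring blocks. Let $Y_{ki}$ be the number of visits to bin $i$ in block $k$, divided by $\kappa$. Define
$$\mu=\frac{\ell}{\kappa m},\qquad s=\sqrt{1+\mu},\qquad \omega=(\epsilon s)^{-1/4},\qquad M=\omega s .$$
Let $Z_{ki}$ be $Y_{ki}-\mu$ clipped to $[-M,M]$, and let $\Delta_{ki}=(|Y_{ki}-\mu|-M)_+$ be the overflow. Our statistic is
$$T=\sum_{k<k'}\langle Z_k,Z_{k'}\rangle .$$
Without clipping, $\kappa^2T$ would be the number of coincidences between different blocks, minus $b\ell^2/m$.

For the analysis, write
$$\nu_i=EY_{ki}=m\mu p_i,\qquad d_i=\nu_i-\mu,\qquad \sigma^2=bm\mu^2,\qquad L=m\mu^2\epsilon^4 .$$
Call bin $i$ *light* if $|d_i|\le M/2$, and *heavy* otherwise. Let $T_\circ$ be the contribution of the light bins to $T$, and let $D=\sum_{i\text{ light}}d_i^2$.

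Throughout this section we assume (2). Then $\omega\to\infty$, and $L\asymp z^2$ is bounded away from zero. Estimates are asserted far enough along the sequence of problems. They are uniform over chains satisfying (1), but may depend on $K$. We drop the block index when only one block is involved. With $\rho=\min(\mu,M)$, we will use
$$\epsilon s=\omega^{-4},\qquad \epsilon^2M^2=\omega^{-6},\qquad \rho\le2\omega\mu/s .\tag{3}$$
The last bound follows by considering $\mu\le1$ and $\mu>1$ separately.

We begin with a Bernstein inequality that has the sharp variance factor. This is known (Jiang et al., 2018). We include a short proof by the method of León and Perron (2004) and Fan et al. (2021).

**Lemma 1.** *If $f\in\mathbb R^m$ and $\|f\|_\infty\le1/20$, then*
$$\log Ee^{\langle f,Y-\nu\rangle}\le\tfrac12(1+20\|f\|_\infty)\sum_i\nu_if_i^2\le\sum_i\nu_if_i^2 .$$

*Proof:* On $L^2(\pi)$ let $Q(g)=\lambda Eg^2+(1-\lambda)(Eg)^2$. By (1) and Cauchy–Schwarz,
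$$|\langle g,Ph\rangle|\le|Eg\,Eh|+\lambda\sqrt{\mathrm{Var}\,g\;\mathrm{Var}\,h}\le\sqrt{Q(g)Q(h)} .$$
Let $G(y)=(1-\lambda)e^y/(1-\lambda e^y)$. Suppose that $\psi$ is bounded, $\lambda e^\psi<1$, and $EG(\psi)\le1$. Let $A$ denote multiplication by $e^{\psi/2}$. Then
$$(1-\lambda)(EAg)^2\le EG(\psi)\cdot E[(1-\lambda e^\psi)g^2],$$
so $Q(Ag)\le Eg^2$. This gives $\|APA\|\le1$ and, on taking $g=A1$, also $Ee^\psi\le1$. Hence
$$Ee^{\psi(\xi_1)+\dots+\psi(\xi_\ell)}=\langle A1,(APA)^{\ell-1}A1\rangle\le1.\tag{4}$$

The function $G$ is the moment generating function of a geometric variable. Its first two moments are $1/(1-\lambda)$ and $\kappa/(1-\lambda)$, and its $k$th moment is at most $k!/(1-\lambda)^k$. For $|y|\le1/2$, therefore,
$$(1+\lambda)\big(G(y/\kappa)-1\big)\le y+y^2/2+2|y|^3 .$$
Take $F=f_{\phi(\cdot)}-\sum_ip_if_i$, $v=\frac12(1+20\|f\|_\infty)EF^2$, and $\psi=(F-v)/\kappa$. We have $v\le EF^2\le\|f\|_\infty^2$ and $|F-v|\le3\|f\|_\infty$. Thus $\lambda e^\psi<1$, and
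$$(1+\lambda)(EG(\psi)-1)\le-v+\tfrac12(1+\|f\|_\infty^2)(1+12\|f\|_\infty)EF^2\le0 .$$
By (4), the logarithm in the lemma is at most $\ell v/\kappa$. Finally, $EF^2\le\sum_ip_if_i^2$. □

Clipping introduces a bias, which we measure by $\eta=e^{-\omega/80}/s$. Note that $\eta/\epsilon=\omega^4e^{-\omega/80}$ vanishes faster than any power of $1/\omega$.

**Lemma 2.** *Let $a,f\in\mathbb R^m$ be supported on the light bins, and put $\tau=1/(20s)$. If $0\le a_i\le\tau$ and $|f_i|\le\omega\epsilon$ for all $i$, then*
$$\log Ee^{\langle a,\Delta\rangle}\le\eta\sum_i\nu_ia_i,\tag{5}$$
$$\log Ee^{\langle f,Z-d\rangle}\le\frac{1+o(1)}2\sum_i\nu_if_i^2+\eta\sum_i\nu_i|f_i| .\tag{6}$$

*Proof:* For a light bin, $\Delta_i\le(|Y_i-\nu_i|-M/2)_+$. Also $\tau M=\omega/20\to\infty$. Convexity in $a_i$, followed by the inequality $e^x\le4(\cosh x-1)$ for $x\ge2$, gives
$$e^{a_i\Delta_i}\le1+\frac{a_i}\tau(e^{\tau\Delta_i}-1)\le1-w_i+w_i\cosh\tau(Y_i-\nu_i),$$
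where $w_i=4(a_i/\tau)e^{-\tau M/2}\le1$.

The product of the right sides over $i$ is a mixture of exponentials $e^{\langle g,Y-\nu\rangle}$ with $g\in\{0,\pm\tau\}^m$. Applying Lemma 1 to each of them,
$$\log Ee^{\langle a,\Delta\rangle}\le\sum_i\log(1-w_i+w_ie^{\nu_i\tau^2})\le\sum_iw_i\nu_i\tau^2e^{\nu_i\tau^2}.$$
Since $\nu_i\tau^2\le1+\tau M/4$ on light bins, (5) follows.

For (6), use $\langle f,Z-d\rangle\le\langle f,Y-\nu\rangle+\sum_i|f_i|\Delta_i$ and Hölder's inequality with exponents $\omega/(\omega-1)$ and $\omega$. Lemma 1 bounds the first factor. The second is covered by (5), because $\omega|f_i|\le\omega^{-2}/s\le\tau$. □

The main step comes next. Counts in different bins may be dependent in an unknown way. However, $T$ is affine in each block, so we can use Lindeberg's replacement scheme to compare it with a statistic whose bins are independent. Let $\tilde Z_1,\dots,\tilde Z_K$ be independent copies of $Z$ restricted to the light bins, and let
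$$\tilde T_k=\sum_{j<j'\le k}\langle\tilde Z_j,\tilde Z_{j'}\rangle .$$

**Lemma 3.** *For $2\le k\le K$ and real $\theta=O(\epsilon^2)$ of either sign,*
$$\log E\exp\Big[\theta\Big(\tilde T_k-\tbinom k2D\Big)\Big]\le\tfrac12\tbinom k2\theta^2m\mu^2+o(\epsilon^2D+L).$$

*Proof:* All vectors in this proof are indexed by light bins. We use twice the elementary fact that
$$\log Ee^V=(\tfrac12+o(1))EV^2\quad\text{if } EV=0\text{ and }\|V\|_\infty=o(1).\tag{7}$$

Fix $\delta\in(0,1)$. Put $v_i=(1+\delta)\nu_i$ and $r_i=\nu_i/(2\sqrt{1+\nu_i})$. Let $\zeta_i$ be independent mean-zero variables, with $\zeta_i$ taking the two values $-r_i$ and $v_i/r_i$; set $\zeta_i=0$ if $\nu_i=0$. Then $\mathrm{Var}\,\zeta_i=v_i$. Define
$$W_i=d_i'+\zeta_i,\qquad d_i'=d_i+\mathrm{sgn}(\theta)\,\eta\nu_i .$$
We have $W_i\ge\nu_i-\mu-\eta\nu_i-\nu_i/2\ge-\mu$. Moreover, $\eta\nu_i=o(M)$ and $|\zeta_i|\le4\sqrt{1+\nu_i}=o(M)$. So $W_i$ lies in $[-\rho,M]$, as does $Z_i$.

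Replace $\tilde Z_1,\dots,\tilde Z_k$ one at a time by independent copies of $W$. At each step, condition on the other $k-1$ vectors. The exponent is then affine in the vector being replaced, with coefficient $f$ equal to $\theta$ times the sum of the others. This coefficient satisfies
$$\|f\|_\infty=O(\epsilon^2M)\le\omega\epsilon,\qquad |f_i|\le\mathrm{sgn}(\theta)f_i+2K\rho|\theta| .$$
Since $|f_i\zeta_i|=O(\omega^{-6})$, (6) and (7) give
$$\log Ee^{\langle f,Z\rangle}\le\log Ee^{\langle f,W\rangle}+2K\rho|\theta|\eta m\mu .$$
By (3), the last term is $O(\omega^9e^{-\omega/80}L)=o(L)$.

After all $k$ replacements, the statistic is a sum over bins of the independent variables $\sum_{j<j'}W_{ji}W_{j'i}$. Each is $O(M^2)$, with mean $\binom k2d_i'^2$ and variance $\binom k2v_i^2+k(k-1)^2d_i'^2v_i$. By (7),
$$\log Ee^{\theta\tilde T_k}\le\tbinom k2\sum_i\Big[\theta d_i'^2+\frac{1+o(1)}2\theta^2\big(v_i^2+2kd_i'^2v_i\big)\Big]+o(L).$$

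It remains to simplify the right side. We have $\|d'-d\|_2\le\eta(\sqrt m\mu+\sqrt D)$ and $\eta=o(\epsilon)$, so
$$\theta\sum_id_i'^2=\theta D+o(\epsilon^2D+L).$$
The terms containing $d_i'^2v_i$ are absorbed into the same error, since $\theta\max_iv_i\to0$. Finally,
$$\sum_iv_i^2\le(1+\delta)^3m\mu^2+O(D/\delta),$$
and $\theta^2D=o(\epsilon^2D)$. Since $\theta^2m\mu^2=O(L)$ and $\delta$ is arbitrary, the lemma follows. □

The actual blocks are dependent. On an unrestricted state space, (1) does not make them nearly independent in total variation, but it does suffice for our statistic.

**Lemma 4.** *For complex $\theta=O(\epsilon^2)$,*
$$\big|Ee^{\theta(T_\circ-bD)}-Ee^{\theta(\tilde T_K-bD)}\big|\le e^{-m\mu/(2K)} .$$

*Proof:* Let $F$ and $F'$ be vector-valued functions of the chain before and after one of the gaps. Applying (1) and the Markov property to each coordinate, and then Cauchy–Schwarz, we obtain
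$$|E\langle F,F'\rangle-\langle EF,EF'\rangle|\le\lambda^{\ell/K}\big(E\|F\|_2^2\,E\|F'\|_2^2\big)^{1/2}.\tag{8}$$
Here $\lambda^{\ell/K}\le e^{-m\mu/K}$, because $1-\lambda\ge1/\kappa$.

Restrict all vectors to the light bins. Since $\|Z_k\|_1\le\min(2m\mu,mM)\le2m\rho$, (3) gives
$$\|Z_k\|_2^2\le B:=4\omega^2m\mu .$$
The same argument gives $D\le B$. Note that $|\theta|B=o(m\mu)$.

Replace $Z_K,Z_{K-1},\dots,Z_2$ in turn by independent copies. When replacing $Z_k$, condition on the copies already inserted. Let $V$ be the sum of the other $K-1$ vectors, and $T'$ the part of the statistic that does not involve $Z_k$. The exponential equals
$$\sum_{j\ge0}\frac{\theta^j}{j!}\Big\langle e^{\theta(T'-bD)}V^{\otimes j},\,Z_k^{\otimes j}\Big\rangle .$$
Apply (8) to each term. The replacement changes the expectation by at most $e^{-m\mu/K+2b|\theta|B}$. There are $K-1$ replacements and $m\mu\to\infty$, so the lemma follows. □

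Together, Lemmas 3 and 4 show that for real $\theta=O(\epsilon^2)$,
$$\log Ee^{\theta(T_\circ-bD)}\le\tfrac12\theta^2\sigma^2+o(\epsilon^2D+L).\tag{9}$$
This will handle large $z$. For bounded $z$ we need the Gaussian tail itself.

**Lemma 5.** *For all $x_0,\delta>0$ there is a $K_0$ such that the following holds for each fixed $K\ge K_0$. Along any sequence of chains for which $z$ and $\epsilon^2D$ stay bounded, for either sign and every $x\ge x_0$,*
$$\limsup\Pr\big(\pm(T_\circ-bD)\ge x\sigma\big)\le\bar\Phi(x)+\delta .$$

*Proof:* Here $\sqrt m\mu\asymp\epsilon^{-2}$. Let $V=(\langle\tilde Z_1,\tilde Z_2\rangle-D)/(\sqrt m\mu)$. Lemma 3 with $k=2$ gives $\limsup Ee^{yV}\le e^{y^2/2}$ for every real $y$. All powers of $V$ are therefore uniformly integrable, and every weak limit obeys the same exponential bound. It follows that
$$EV\to0,\qquad \limsup EV^2\le1,\qquad\limsup EV^4\le40 .$$

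Let $\bar Z$ and $\Sigma$ be the mean and covariance matrix of $\tilde Z_1$. The first relation says that $\|\bar Z\|_2^2=D+o(\epsilon^{-2})$. For a unit vector $w$ on the light bins, (6) gives
$$\log Ee^{\pm\omega\epsilon\langle w,Z-d\rangle}\le\omega^2\epsilon^2(\mu+M)+\omega\epsilon\eta(\sqrt m\mu+\sqrt D)=o(1).$$
Hence $\|\Sigma\|_{\rm op}=o(\epsilon^{-2})$, and each $\langle\bar Z,\tilde Z_j-\bar Z\rangle$ has variance $o(\epsilon^{-4})$. Consequently
$$\frac{\tilde T_K-bD}\sigma=\frac1{\sqrt b}\sum_{j<j'}U_{jj'}+o_P(1),\qquad U_{jj'}=\frac{\langle\tilde Z_j-\bar Z,\tilde Z_{j'}-\bar Z\rangle}{\sqrt m\mu}.$$

The variable $U_{12}=V-E(V|\tilde Z_1)-E(V|\tilde Z_2)+EV$ is an orthogonal projection of $V$. Thus $EU_{12}^2\le1+o(1)$, and $\limsup EU_{12}^4$ is at most an absolute constant. Also
$$EU_{12}U_{23}U_{34}U_{41}=\frac{\mathrm{tr}\,\Sigma^4}{(m\mu^2)^2}\le\frac{\|\Sigma\|_{\rm op}^2}{m\mu^2}\,EU_{12}^2\to0 .$$

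We now use Theorem 1 of Hall (1984). It concerns a symmetric kernel of $K$ i.i.d. variables, with conditional mean zero given either argument; the kernel may vary with $K$. It states that the Kolmogorov distance between $b^{-1/2}\sum_{j<j'}U_{jj'}$ and $\mathcal N(0,EU_{12}^2)$ tends to zero with the ratio
$$\frac{EU_{12}U_{23}U_{34}U_{41}+K^{-1}EU_{12}^4}{(EU_{12}^2)^2}.$$

Pass to a subsequence. If $EU_{12}^2>\delta x_0^2$ along it, this ratio is at most $C/(K\delta^2x_0^4)+o(1)$ with $C$ absolute, so the distance is at most $\delta$ once $K$ is large. If instead $EU_{12}^2\le\delta x_0^2$, Chebyshev's inequality applies. In both cases every weak limit of $(\tilde T_K-bD)/\sigma$ gives mass at most $\bar\Phi(x)+\delta$ to each of $[x,\infty)$ and $(-\infty,-x]$. By Lemma 4 with imaginary $\theta$, $(T_\circ-bD)/\sigma$ has the same weak limits. □

We can now define the test. Choose $\vartheta\in(0,1)$ and reject $H_0$ if
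$$T\ge\vartheta\sigma^2\epsilon^2\qquad\text{or}\qquad S:=\sum_i\Delta_{1i}\ge S_0:=m\mu\epsilon/\omega .$$
The second condition catches alternatives whose departure from uniformity would be lost in clipping.

**Theorem 6.** *Assume (2). For every $\vartheta\in(0,1)$ and $\delta>0$, there is a constant $K$ for which this test eventually has*
$$\text{size}\le\bar\Phi\big((\vartheta-\delta)z\big),\qquad\text{miss probability}\le\bar\Phi\big((1-\vartheta-\delta)z\big),$$
*uniformly over all chains satisfying (1).*

*Proof:* Call a probability *negligible* if it is $O(e^{-\omega L})$. Such a probability is $o(\bar\Phi(z))$. Put
$$z_K=\sigma\epsilon^2=(1+o(1))\frac{\sqrt{K(K-1)}}{K+1}\,z .$$

Under $H_0$ every bin is light and $D=0$. By (5) and (3),
$$\Pr(S\ge S_0)\le e^{-\tau(S_0-\eta m\mu)}\le e^{-\tau S_0/2}\le e^{-\omega^{11}L/40},$$
which is negligible. Taking $\theta=\vartheta\epsilon^2$ in (9) gives
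$$\Pr(T\ge\vartheta\sigma^2\epsilon^2)\le\exp\big[-(\vartheta^2/2-o(1))z_K^2\big].\tag{10}$$

Under $H_A$ we have $\|d\|_1>m\mu\epsilon$. Suppose first that $\sum_i(|d_i|-M)_+\ge2S_0$. Then $S<S_0$ implies
$$\sum_{i:|d_i|>M}\mathrm{sgn}(d_i)(Y_{1i}-\nu_i)\le-S_0 .$$
Lemma 1, with coefficients of magnitude $\epsilon/(2\omega)$, bounds the probability of this event by $e^{-m\mu\epsilon^2/(4\omega^2)}\le e^{-\omega^6L/4}$, which is negligible.

We may therefore assume that $\sum_i\min(|d_i|,M)\ge(1-2/\omega)m\mu\epsilon$. Let $q$ be the number of heavy bins. Use $d_i^2\ge2\mu\epsilon|d_i|-\mu^2\epsilon^2$ on the light bins, and $M^2/20\ge2\mu\epsilon M$ on the heavy ones. This yields
$$D+qM^2/20\ge(1-4/\omega)\,m\mu^2\epsilon^2 .\tag{11}$$

To bound the contribution of the heavy bins from below, let
$$\Gamma_k=\sum_{i\text{ heavy}}\big(M/4-\mathrm{sgn}(d_i)(Y_{ki}-\mu)\big)_+ .$$
Use $e^{x_+}\le1+e^x$, expand the product over bins, and apply Lemma 1 to each term:
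$$Ee^{\tau\Gamma_k}\le\prod_{i\text{ heavy}}\big(1+e^{\tau(M/4-|d_i|)+\nu_i\tau^2}\big)\le(1+e)^q\le e^{2q}.$$
Here we used $|d_i|>M/2$ and $\nu_i\tau^2\le1+\tau|d_i|/2$. Outside a negligible event, then, $\Gamma_k\le20s(2q+\omega L)$ for all $k$.

For $x,y\in[-M,M]$, raising each to at least $M/4$ shows that
$$xy\ge M^2/16-M\big[(M/4-x)_++(M/4-y)_+\big].$$
Apply this to the variables $\mathrm{sgn}(d_i)Z_{ki}$. Since $Ms=M^2/\omega$ and $M^2L=o(\sigma^2\epsilon^2)$, we get
$$T-T_\circ\ge bqM^2/16-20K^2Ms(2q+\omega L)\ge bqM^2/20-o(\sigma^2\epsilon^2).$$

Let $\Lambda=\max(bD,\sigma^2\epsilon^2)$. By (11), $bD+bqM^2/20\ge(1-o(1))\Lambda$. Outside a negligible event, a miss therefore implies
$$T_\circ-bD\le-(1-\vartheta-o(1))\Lambda .\tag{12}$$
Take $\theta=-(1-\vartheta)\epsilon^2$ in (9), and note that $\epsilon^2\Lambda\ge z_K^2$. The probability of (12) is at most
$$\exp\big[-((1-\vartheta)^2/2-o(1))\,\epsilon^2\Lambda\big].\tag{13}$$

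To finish, we may assume $\delta<\min(\vartheta,1-\vartheta)$. Take $K$ large enough that eventually $z_K\ge(1-\delta/4)z$. By (10) and (13), the two errors are eventually at most
$$2e^{-(\vartheta-\delta/2)^2z^2/2}\qquad\text{and}\qquad2e^{-(1-\vartheta-\delta/2)^2z^2/2}.$$
These bounds imply the theorem for $z\ge z^*$, where $z^*$ depends only on $\vartheta$ and $\delta$.

For $z\le z^*$, argue along subsequences on which $z$ converges and $\epsilon^2D$ is either bounded or tends to infinity. In the latter case (13) tends to zero. In the former, Lemma 5 applies to the events in (10) and (12). It bounds the limiting errors by
$$\bar\Phi((\vartheta-\delta/2)z)+\delta'\qquad\text{and}\qquad\bar\Phi((1-\vartheta-\delta/2)z)+\delta',$$
where $\delta'$ can be made arbitrarily small by increasing $K$. Since $z$ ranges over a compact subset of $(0,\infty)$, one choice of $K$ suffices. □

In particular, $m\to\infty$ and $z\to\infty$ suffice for uniform consistency, whether or not (2) holds. To see this, run the test with the smaller separation whose $z$-value is $\min(\sqrt z,m^{1/4})$; that separation does satisfy (2). Thus Paninski's sufficient condition holds for hidden Markov data, with $n$ in place of $N$.

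## Lower bound

No other test can do better, even on a small subclass of chains.

**Theorem 7.** *Assume (2), and fix $\vartheta\in(0,1)$ and $\delta>0$. Eventually no test, randomized or not, has both*
$$\text{size}\le\bar\Phi\big((\vartheta+\delta)z\big)\qquad\text{and}\qquad\text{miss probability}\le\bar\Phi\big((1-\vartheta+\delta)z\big).$$
*This remains true if the hidden chain is known to be reversible and to have at most $2m$ states.*

*Proof:* We perturb the bins by random signs, as in Paninski (2008). Simply repeating independent draws would cost only a factor $1/(1-\lambda)$. To obtain the remaining factor $1+\lambda$, we perturb both how often a bin is entered and how long the chain stays there. A similar mechanism makes empirical averages efficient for Markov chains (Greenwood and Wefelmeyer, 1995).

1) *Chains built from runs.* Give each state $x$ of a finite set the weights $g_x(j)=g_x(1)r_x^{j-1}$, $j\ge1$, where $g_x(1)>0$ and $0\le r_x\le\lambda$. Let $w$ be the probability vector with $w_x\propto\sum_jg_x(j)$, and set
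$$P(x,x')=r_x1(x=x')+(1-r_x)w_{x'} .$$
This chain is reversible, with $\pi_x\propto w_x/(1-r_x)\propto\sum_jjg_x(j)$. On $L^2(\pi)$, $P$ is multiplication by $r$ plus a positive operator of rank one. By interlacing, all its eigenvalues but the largest lie in $[0,\lambda]$, so (1) holds. Started from $w$, the trajectory is a concatenation of i.i.d. runs, where a run of $j$ copies of $x$ has probability proportional to $g_x(j)$.

2) *The hypotheses.* Fix a small $a\in(0,1)$, and put
$$h=\frac{(1+a)\epsilon}\kappa,\qquad c=\frac{(1+a)(1-\lambda)^2N}m,$$
$$g_+(j)=c\lambda^{j-1},\qquad g_-(j)=e^{-2hj}g_+(j),$$
with $0^0=1$. Write $A_\pm=\sum_jjg_\pm(j)$. Summing geometric series gives
$$A_+=(1+a)N/m,\qquad\sum_jj^2g_+(j)=\kappa A_+,\qquad\sum_jj^kg_+(j)\le k!\,\kappa^{k-1}A_+ .\tag{14}$$
In particular,
$$\epsilon':=\frac{A_+-A_-}{A_++A_-}=(1+a)\epsilon(1+O(\epsilon)).$$

The null chain has two hidden states in each bin, with weights $g_+/2$ and $g_-/2$. Its bin distribution is uniform.

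For the alternative, draw independent fair signs $\varsigma_1,\dots,\varsigma_m$, and give bin $i$ a single state with weights $g_{\varsigma_i}$. If $\bar\varsigma$ is the average sign, then
$$\sum_i|p_i-1/m|=\frac{\epsilon'(1-\bar\varsigma^2)}{1+\epsilon'\bar\varsigma}.$$
This eventually exceeds $\epsilon$ whenever $\bar\varsigma^2\le a/4$. By Hoeffding's inequality, that condition fails with probability at most $2e^{-am/8}$.

3) *Poissonization.* Consider an auxiliary experiment that reports, for each bin $i$ and length $j$, a Poisson number of runs. Under $Q_0$ these numbers are independent, with means $\bar g(j)=(g_+(j)+g_-(j))/2$. Under $Q_1$ they are independent given the unobserved signs, with means $g_{\varsigma_i}(j)$.

Concatenating the runs in random order simulates the observations from the corresponding chain, started from $w$ and stopped after an independent Poisson number of runs. By (14), given the signs, the total length has mean at least $(1+a/2)N$ and variance at most $2\kappa N$. A compound Poisson variable with positive jumps has a sub-Gaussian lower tail with its own variance. So the length is less than $N$ with probability at most $e^{-a^2n/16}$. The initial distribution has little effect, because
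$$\max_x\frac{w_x}{\pi_x}\le\frac{1-\lambda e^{-2h}}{1-\lambda}=1+O(\epsilon).$$

By (2), $z^2=o(\min(m,n))$. A test violating the theorem would therefore give a test of $Q_0$ against $Q_1$ whose errors are at most $1+o(1)$ times the stated bounds.

4) *The likelihood ratio of one bin.* Both $Q_0$ and $Q_1$ are products over bins. The likelihood ratio of a bin is $R=(R_++R_-)/2$, where $R_\pm$ corresponds to the Poisson means $g_\pm(j)=\bar g(j)(1\pm\tanh hj)$. Let
$$I_k=\sum_j\bar g(j)\tanh^k(hj).$$
For all $y\ge0$ we have $\frac12(1+e^{-2y})\tanh^2y=y^2+O(y^3)$. Hence (14) gives
$$I_2=(1+O(\epsilon))(1+a)^3n\epsilon^2/m\to0,\qquad I_4\le I_3=O(\epsilon I_2).$$

For signs $s_1,\dots,s_k$, the Poisson generating function yields
$$E_0\prod_{l=1}^kR_{s_l}=\exp\sum_{q=2}^ke_q(s_1,\dots,s_k)I_q,$$
where $e_q$ is the $q$th elementary symmetric polynomial. Under fair signs each $e_q$ has mean zero, and $Ee_2^2=\binom k2$. Expanding the exponential,
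$$E_0R^k=1+\tbinom k2I_2^2/2+o(I_2^2),\qquad k\le4.\tag{15}$$
With $\chi^2=E_0(R-1)^2$ and $z'=(1+a)^3z$, it follows that
$$\chi^2\to0,\qquad m\chi^2=(1+o(1))z'^2,\qquad E_0(R-1)^4=o(\chi^2).\tag{16}$$
Choose $a$ so that $(1+a)^3<1+\delta$, and let $\mathcal R=dQ_1/dQ_0=\prod_iR_i$. Passing to a subsequence, we may assume that $z$ either converges or tends to infinity.

5) *Bounded $z$.* By (16), $\sum_i(R_i-1)$ satisfies Lyapunov's condition under $Q_0$. Also $\sum_i(R_i-1)^2-z'^2$ and $\max_i|R_i-1|$ tend to zero in probability. Thus $\log\mathcal R$ is asymptotically $\mathcal N(-z'^2/2,z'^2)$.

Put $\gamma=e^{(\vartheta-1/2)z'^2}$. The errors $\alpha_0,\alpha_1$ of any test of $Q_0$ against $Q_1$ satisfy
$$\gamma\alpha_0+\alpha_1\ge E_0\min(\gamma,\mathcal R)=\gamma\bar\Phi(\vartheta z')+\bar\Phi((1-\vartheta)z')+o(1).$$
This contradicts the conclusion of step 3.

6) *Unbounded $z$.* For $x\in[0,1]$ and $R\ge0$,
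$$R^x=1+x(R-1)-\tfrac12x(1-x)(R-1)^2+O(|R-1|^3).$$
By (16), $E_0|R-1|^3=o(\chi^2)$, so
$$\log E_0\mathcal R^x=-\tfrac12x(1-x)z'^2+o(z^2).$$
Define the probability measure $Q_\vartheta$ by $dQ_\vartheta\propto\mathcal R^\vartheta dQ_0$. Chernoff bounds with $x$ on either side of $\vartheta$ show that $z'^{-2}\log\mathcal R\to\vartheta-1/2$ in $Q_\vartheta$-probability. On an event whose $Q_\vartheta$-probability tends to one, therefore,
$$\frac{dQ_0}{dQ_\vartheta}=e^{-(\vartheta^2/2+o(1))z'^2},\qquad\frac{dQ_1}{dQ_\vartheta}=e^{-((1-\vartheta)^2/2+o(1))z'^2}.$$
One of the two decisions has $Q_\vartheta$-probability at least $1/2$. Hence
$$\alpha_0\ge e^{-(\vartheta^2/2+o(1))z'^2}\qquad\text{or}\qquad\alpha_1\ge e^{-((1-\vartheta)^2/2+o(1))z'^2}.$$
Since $\bar\Phi(y)\le e^{-y^2/2}$ for $y\ge0$, this again contradicts step 3. □

The two theorems together give the sample size announced in the abstract.

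**Corollary 8.** *Let $m\to\infty$, $\epsilon\to0$, $\alpha\le1/4$ and $\log(1/\alpha)=o(m)$, with $\lambda\in[0,1)$ varying arbitrarily. The least $N$ for which some test has both errors at most $\alpha$, over all chains satisfying (1), is*
$$(1+o(1))\,\frac{1+\lambda}{1-\lambda}\cdot\frac{2\sqrt{2m}\;\bar\Phi^{-1}(\alpha)}{\epsilon^2}.$$

*Proof:* If $N$ is a fixed positive multiple $C$ of this expression, then $z\sim2C\bar\Phi^{-1}(\alpha)$. This is bounded away from zero and is $o(\sqrt m)$, so (2) holds. Take $\vartheta=1/2$, and apply Theorem 6 for $C>1$ and Theorem 7 for $C<1$. The minimax error is nonincreasing in $N$, which completes the proof. □

## An alternate lower bound

The null chain above hides two states in each bin. One may ask whether testing is easier when $X_t$ is itself known to be Markov. The gain is at most a factor $1+\lambda$ in sample size, and it disappears when $n\gg m$.

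**Theorem 9.** *Assume (2), and restrict both hypotheses to fully observed reversible chains on $\{1,\dots,m\}$ satisfying (1). Then the conclusion of Theorem 7 holds with $(1+\lambda)z$ in place of $z$. If $n/m\to\infty$, it holds with $z$ itself.*

*Proof:* For the first claim, use the weights
$$g_\pm(j)=c\lambda^{j-1}(1\pm(1+a)\epsilon).$$
Their average $\bar g$ is now geometric, so the null chain needs only one state per bin. In step 2 we have $\epsilon'=(1+a)\epsilon$, and in step 3 we have $w=\pi$. In step 4, $\tanh hj$ is replaced by $\epsilon'$, which gives
$$I_2=(1+a)^3(1+\lambda)n\epsilon^2/m,\qquad I_k=\epsilon'^{\,k-2}I_2 .$$
The rest of the proof is unchanged.

For the second claim, keep the alternatives of Theorem 7, but give the null chain one state per bin, with weights $g_0(j)=e^{-hj}g_+(j)$. Step 3 applies as before. Now $g_\pm(j)=g_0(j)e^{\pm hj}$. Put $J_q=\sum_jg_0(j)(hj)^q$. By (14), $J_2\sim(1+a)^3n\epsilon^2/m$, and $J_q/q!=O((2\epsilon)^{q-2}J_2)$ uniformly in $q\ge2$.

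For $k\le4$ signs with sum $y$, the Poisson generating function gives
$$\begin{aligned}\log E_0\prod_{l=1}^kR_{s_l}&=\sum_jg_0(j)\Big[e^{hjy}-1-\sum_l(e^{hjs_l}-1)\Big]\\&=e_2(s_1,\dots,s_k)J_2+\frac{y^3-y}6J_3+O(\epsilon^2J_2).\end{aligned}$$
The middle term is $O(\epsilon J_2)$ and has mean zero under fair signs. Therefore
$$E_0R^k=1+\tbinom k2J_2^2/2+o(J_2^2)+O(\epsilon^2J_2).$$
When $n/m\to\infty$ we have $\epsilon^2=o(J_2)$. So (15) holds with $J_2$ in place of $I_2$, (16) follows, and steps 5 and 6 complete the proof. □

For fully observed chains with $n=O(m)$, the optimal factor thus lies between $1/(1-\lambda)$ and $(1+\lambda)/(1-\lambda)$. We leave its exact value open.

## References

Ben-Hamou, A., Oliveira, R., and Peres, Y. (2018). Estimating graph parameters with random walks. arXiv:1709.00869.

Daskalakis, C., Dikkala, N., and Gravin, N. (2018). Testing symmetric Markov chains from a single trajectory. *COLT*.

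Diakonikolas, I., Gouleakis, T., Peebles, J., and Price, E. (2018). Sample-optimal identity testing with high probability. *ICALP*.

Duchemin, Q., De Castro, Y., and Lacour, C. (2022). Three rates of convergence or separation via U-statistics in a dependent framework. arXiv:2106.12796.

Fan, J., Jiang, B., and Sun, Q. (2021). Hoeffding's inequality for general Markov chains and its applications to statistical learning. *Journal of Machine Learning Research*, 22.

Goldreich, O. and Ron, D. (2000). On testing expansion in bounded-degree graphs. *ECCC*, TR00-020.

Greenwood, P. and Wefelmeyer, W. (1995). Efficiency of empirical estimators for Markov chains. *Annals of Statistics*, 23:132–143.

Gupta, S. and Price, E. (2022). Sharp constants in uniformity testing via the Huber statistic. *COLT*, PMLR 178:3113–3192.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis*, 14:1–16.

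Huang, D. and Meyn, S. (2013). Generalized error exponents for small sample universal hypothesis testing. *IEEE Transactions on Information Theory*, 59:8157–8181.

Jiang, B., Sun, Q., and Fan, J. (2018). Bernstein's inequality for general Markov chains. arXiv:1805.10721.

Kipnis, A. (2023). The minimax risk in testing uniformity over large alphabets under missing-ball alternatives. arXiv:2305.18111.

Kipnis, A. (2026). Sharp lower bound on the minimax risk for multinomial uniformity testing via a conditional central limit theorem. arXiv:2607.05223.

León, C. and Perron, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. *Annals of Applied Probability*, 14:958–970.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54:4750–4755.

Tavaré, S. and Altham, P. (1983). Serial dependence of observations leading to contingency tables, and corrections to chi-squared statistics. *Biometrika*, 70:139–144.

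Wolfer, G. and Kontorovich, A. (2020). Minimax testing of identity to a reference ergodic Markov chain. *AISTATS*.
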